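\documentclass[centertags,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\LARGE A short convergence proof for a multi-step proximal point algorithm in Hadamard spaces\par}
\bigskip
Claude. Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}: We give a short, self-contained proof of the $\triangle$-convergence theorem of Khan and Maqbool. Their algorithm seeks a minimizer of a convex function that is also a common fixed point of finitely many total asymptotically nonexpansive mappings. The main observation is that the iterates are asymptotic to a sequence which every fixed power of the mapping leaves asymptotically unchanged. The proof needs no demiclosedness principle, resolvent identity or weak lower semicontinuity, and continuity of the mappings replaces uniform continuity. The accompanying strong convergence theorems follow in a few lines. We also show by examples that two hypotheses used in the original proof, but not recorded in its statement, cannot be omitted.

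\noindent\textbf{Keywords and Phrases}: Proximal point algorithm, Hadamard space, Total asymptotically nonexpansive mapping, Asymptotic center, $\triangle$-convergence.

\noindent\textbf{2020 Mathematics Subject Classification:} 47H09, 47H10, 47J26, 65K10.

\section{Introduction}

Convex minimization and fixed point theory meet in the resolvent of a convex function, whose fixed points are the minimizers. Iterating resolvents gives the proximal point algorithm (PPA) of Martinet \cite{Martinet} and Rockafellar \cite{Rockafellar}. In a Hilbert space it converges weakly, and G\"uler \cite{Guler} showed that it need not converge in norm. On the fixed point side, Goebel and Kirk \cite{GK} introduced asymptotically nonexpansive mappings, and Schu \cite{Schu} approximated their fixed points by averaging $x_n$ with $T^nx_n$. Alber, Chidume and Zegeye \cite{ACZ} later defined the wider class of total asymptotically nonexpansive mappings.

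Both subjects extend to Hadamard spaces, where $\triangle$-convergence takes the place of weak convergence. Ba\v{c}\'ak \cite{Bacak} treated the PPA, using the resolvents of Jost \cite{Jost} and Mayer \cite{Mayer}. Demiclosedness principles and convergence theorems for averaged iterations were obtained in \cite{CWLCY,NP,ZC}. Cholamjiak, Abdou and Cho \cite{CAC} combined the two methods for nonexpansive mappings, and asymptotic versions followed in \cite{CYWQ,PKC}. Khan and Maqbool \cite[Theorem 3.2]{KM} considered a proximal step followed by averaging steps for finitely many total asymptotically nonexpansive mappings. Their theorem is the subject of this note.

The proofs of such theorems known to us make a round trip. The algorithm gives $d(x_n,T^nx_n)\to0$. Uniform continuity is used to descend to $d(x_n,Tx_n)\to0$. It is then used again, in a demiclosedness argument, to climb back to high powers of $T$, since only these are nearly nonexpansive. We avoid both passages. The algorithm gives directly
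\[
d(x_n,T^{n+j}x_n)\to0\qquad\text{for each fixed }j\geq0 .
\]
Asymptotic radii can therefore be computed along $T^nx_n$ or along its image under $T^j$. A single application of the defining inequality for $T^j$ then shows that $T^ju\to u$ for each asymptotic center $u$. Likewise, a single application of the proximal inequality shows that $u$ is a minimizer.

Two points about the statement in \cite{KM} need care. First, it calls the mappings total asymptotically \emph{quasi} nonexpansive. The only class defined there is that of total asymptotically nonexpansive mappings, and the proof applies their defining inequality to two points neither of which is known to be fixed. Second, it lists no condition on the proximal parameters $k_n$, although the proof uses a positive lower bound for them. We adopt the definition and the lower bound that the original proof uses. Remark \ref{rem:ex} shows that the assertion is false if either is given up.

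Section 2 sets out the notation and proves the two elementary facts we need. Section 3 contains the convergence theorems, the examples and a comparison with earlier arguments.

\section{Preliminaries}

A \emph{Hadamard space} is a complete geodesic metric space $(X,d)$ in which
\begin{equation}\label{cat}
d^2((1-t)x\oplus ty,z)\leq(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y)
\end{equation}
for all $x,y,z\in X$ and $t\in[0,1]$. Here $(1-t)x\oplus ty$ is the point of the geodesic $[x,y]$ at distance $td(x,y)$ from $x$. Convexity of sets and functions refers to these geodesics, and lsc stands for lower semicontinuous. Throughout, $C$ is a nonempty closed convex subset of a Hadamard space $X$, and $F(T)$ is the fixed point set of $T$. We write
\[
D(x,y)=1+d^2(x,y),\qquad\qquad a_n\sim b_n\iff d(a_n,b_n)\to0 .
\]
The relation $\sim$ is an equivalence relation on sequences.

The first lemma is standard (see \cite{BacakBook}). It supplies both resolvents and asymptotic centers.

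\begin{lemma}\label{lem:min}
Let $K\subset X$ be closed and convex. Let $h:K\to[0,\infty]$ be lsc and finite somewhere, and suppose that
\[
h((1-t)x\oplus ty)\leq(1-t)h(x)+th(y)-t(1-t)d^2(x,y)
\]
for $x,y\in K$ and $0<t<1$. Then $h$ has a unique minimizer $u$, and
\begin{equation}\label{growth}
h(u)+d^2(u,y)\leq h(y)\qquad(y\in K).
\end{equation}
\end{lemma}

\begin{proof}
The case $t=\frac12$ gives $d^2(x,y)\leq2h(x)+2h(y)-4\inf h$. So a minimizing sequence is Cauchy, and its limit $u$ is a minimizer. Now
$h(u)\leq(1-t)h(u)+th(y)-t(1-t)d^2(u,y)$.
Subtract $(1-t)h(u)$, divide by $t$ and let $t\to0$. This gives \eqref{growth}, and hence uniqueness.
\end{proof}

Let $f:C\to[0,\infty]$ be convex, lsc and finite somewhere, and let $k>0$ and $x\in X$. By \eqref{cat}, the lemma applies to $2kf+d^2(\cdot,x)$ on $C$. The minimizer is the \emph{resolvent} $J_kx\in C$, and \eqref{growth} becomes the familiar proximal inequality (cf.\ \cite{AGS})
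\begin{equation}\label{prox}
2kf(J_kx)+d^2(x,J_kx)+D(J_kx,y)\leq2kf(y)+D(x,y)\qquad(y\in C).
\end{equation}

If $\{u_n\}$ is bounded, then by \eqref{cat} the lemma also applies to the continuous function $\limsup_nD(\cdot,u_n)$ on $X$. Its minimizer is the \emph{asymptotic center} of $\{u_n\}$. This function is unchanged when $\{u_n\}$ is replaced by an equivalent sequence. A bounded sequence \emph{$\triangle$-converges} to $x$ if all its subsequences have asymptotic center $x$.

Mappings $T_1,\dots,T_m:C\to C$ are \emph{total asymptotically nonexpansive} if
\begin{equation}\label{tan}
d(T_i^nx,T_i^ny)\leq d(x,y)+\lambda_{in}\xi_i(d(x,y))+\mu_{in}\qquad(x,y\in C,\ n\geq1),
\end{equation}
where $\lambda_{in},\mu_{in}\geq0$ tend to $0$, and each $\xi_i:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing with $\xi_i(0)=0$. The conditions imposed in \cite{KM} are, for each $i$:
\begin{itemize}
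\item[(C1)] $\sum_n\lambda_{in}<\infty$ and $\sum_n\mu_{in}<\infty$;
\item[(C2)] for some $M_i,M_i^*>0$, we have $\xi_i(t)\leq M_i^*t$ whenever $t\geq M_i$.
\end{itemize}
The constant $1$ in $D$ lets us absorb all these data into one factor.

\begin{lemma}\label{lem:L}
Under \eqref{tan}, (C1) and (C2), there are $L_n\geq1$ with $\prod_nL_n<\infty$, and so $L_n\to1$, such that
\begin{equation}\label{L}
D(T_i^nx,T_i^ny)\leq L_nD(x,y)\qquad(x,y\in C,\ n\geq1,\ 1\leq i\leq m).
\end{equation}
\end{lemma}

\begin{proof}
Put $t=d(x,y)$, $s=\sqrt{1+t^2}$ and $M=\max_i(\xi_i(M_i)+M_i^*)$. Then $\xi_i(t)\leq\xi_i(M_i)+M_i^*t\leq Ms$. Hence $d(T_i^nx,T_i^ny)\leq t+\varepsilon_ns$, where $\varepsilon_n=\sum_i(M\lambda_{in}+\mu_{in})$ is summable. Since $1+(t+\varepsilon_ns)^2\leq(1+\varepsilon_n)^2s^2$, we may take $L_n=(1+\varepsilon_n)^2$.
\end{proof}

\section{Main results}

The following are our \emph{standing hypotheses}. The mappings $T_1,\dots,T_m:C\to C$ satisfy \eqref{tan}, (C1) and (C2). The function $f:X\to(-\infty,\infty]$ is convex and lsc, and is finite somewhere on $C$, as the proximal step requires. The solution set
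\[
\mathbb F=\bigcap_{i=1}^mF(T_i)\cap\argmin_{y\in C}f(y)
\]
is nonempty. Finally, $0<a\leq\alpha_n\leq b<1$ and $\inf_nk_n>0$.

Starting from $x_1\in C$, the algorithm of \cite{KM} is
\begin{equation}\label{alg}
\begin{aligned}
y_{m,n}&=z_n=\argmin_{y\in C}\Big[f(y)+\frac1{2k_n}d^2(y,x_n)\Big],\\
y_{i-1,n}&=(1-\alpha_n)y_{i,n}\oplus\alpha_nT_i^ny_{i,n}\qquad(i=m,\dots,1),\\
x_{n+1}&=y_{0,n}.
\end{aligned}
\end{equation}
After subtracting a constant from $f$, we may assume that $\min_Cf=0$. Thus \eqref{prox} is available and $z_n=J_{k_n}x_n$. Put $Q_n=\prod_{l\geq n}L_l^m$, so that $Q_n\geq1$ and $Q_n\to1$.

\begin{lemma}\label{lem:main}
Under the standing hypotheses:
\begin{itemize}
\item[(i)] for each $p\in\mathbb F$, the sequence $Q_nD(x_n,p)$ is nonincreasing, and so $D(x_n,p)$ converges;
\item[(ii)] $z_n\sim x_n$ and $f(z_n)\to0$;
\item[(iii)] $T_i^{n+j}x_n\sim x_n$ for each $i$ and each fixed $j\geq0$.
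\end{itemize}
\end{lemma}

\begin{proof}
Let $p\in\mathbb F$ and $c=a(1-b)$. Inequality \eqref{prox} gives the first of the following estimates, and \eqref{cat} with \eqref{L} gives the second:
\begin{align*}
D(z_n,p)+d^2(x_n,z_n)+2k_nf(z_n)&\leq D(x_n,p),\\
D(y_{i-1,n},p)+c\,d^2(y_{i,n},T_i^ny_{i,n})&\leq L_nD(y_{i,n},p).
\end{align*}
Chain them for $i=m,\dots,1$ and multiply by $Q_{n+1}$. As $L_n\geq1$ and $Q_{n+1}\geq1$, we get
\[
Q_{n+1}D(x_{n+1},p)+R_n\leq Q_nD(x_n,p),
\]
where
\[
R_n=d^2(x_n,z_n)+2k_nf(z_n)+c\sum_{i=1}^md^2(y_{i,n},T_i^ny_{i,n})\geq0 .
\]
This proves (i) and shows that $R_n\to0$. Since $\inf_nk_n>0$, (ii) follows.

We also get $y_{i,n}\sim T_i^ny_{i,n}$, and $y_{i-1,n}$ lies between these two points. Therefore $x_n\sim y_{m,n}\sim\dots\sim y_{0,n}=x_{n+1}$. For fixed $j$, it follows that $x_n\sim x_{n+j}\sim y_{i,n+j}$. Since $L_{n+j}\to1$, inequality \eqref{L} lets us apply $T_i^{n+j}$ to this equivalence, and so
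\[
T_i^{n+j}x_n\sim T_i^{n+j}y_{i,n+j}\sim y_{i,n+j}\sim x_n .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Assume the standing hypotheses, and let each $T_i$ be continuous. Then the sequence $\{x_n\}$ given by \eqref{alg} $\triangle$-converges to a point of $\mathbb F$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:main}(i), $\{x_n\}$ is bounded. Fix an infinite set $N$ of indices. Let $u$ be the asymptotic center of $\{x_n\}_{n\in N}$, that is, the minimizer on $X$ of
\[
\varphi(y)=\limsup_{n\in N}D(y,x_n).
\]
By Lemma \ref{lem:main}(ii) and (iii), we may replace $x_n$ in this formula by $z_n$ or by $T_i^{n+j}x_n$.

Apply \eqref{prox} with $k=1$, $x=u$ and $y=z_n$, and take upper limits along $N$:
\[
2f(J_1u)+d^2(u,J_1u)\leq\varphi(u)-\varphi(J_1u)\leq0 .
\]
Thus $u=J_1u\in C$ and $f(u)=0$.

Next, for $T=T_i$ and $j\geq1$, inequality \eqref{L} gives
\begin{equation}\label{key}
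\varphi(T^ju)=\limsup_{n\in N}D(T^ju,T^{n+j}x_n)\leq L_j\limsup_{n\in N}D(u,T^nx_n)=L_j\varphi(u).
\end{equation}
By \eqref{growth}, $d^2(u,T^ju)\leq(L_j-1)\varphi(u)\to0$. Continuity yields $Tu=\lim_jT^{j+1}u=u$. Hence $u\in\mathbb F$.

In particular, the asymptotic center $x$ of the whole sequence belongs to $\mathbb F$. By Lemma \ref{lem:main}(i) and the definition of $x$,
\[
\varphi(x)=\lim_{n\to\infty}D(x,x_n)\leq\lim_{n\to\infty}D(u,x_n)=\varphi(u).
\]
So $u=x$, whichever set $N$ was chosen.
\end{proof}

All the centers above lie in $C$. The conclusion is therefore the same if asymptotic centers are taken relative to $C$, as in \cite{KM}.

\begin{remark}\label{rem:ex}
Neither of the two hypotheses discussed in the introduction can be omitted. In both examples, $m=1$ and $\alpha_n=\frac12$.

(a) \emph{Some condition on $k_n$ is needed.} Take $X=C=\mathbb R$, $f(x)=|x|$, $T_1$ the identity, $x_1=2$ and $k_n=2^{-n}$. Then $x_{n+1}=x_n-2^{-n}$, so $x_n\to1$, whereas $\mathbb F=\{0\}$.

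(b) \emph{It is not enough to require \eqref{tan} for $y\in F(T_i)$}, which is the usual meaning of ``quasi''. Let $X=\mathbb C$, $C=\{z:|z|\leq2\}$, $f=0$ and $k_n=1$. Put
\[
r_n=1+\frac1n,\qquad\delta_n=2\arccos\frac{r_{n+1}}{r_n}\in(0,\pi),\qquad
\omega(r_n)=\frac{2\pi\lfloor n/2\rfloor+\delta_n}{n}.
\]
The numbers $\omega(r_n)$ lie in $(0,2\pi)$ and tend to $\pi$. Set $\omega=\pi$ on $[0,1]$ and interpolate linearly on each $[r_{n+1},r_n]$. This gives a continuous function $\omega:[0,2]\to(0,2\pi)$. The mapping $Tz=e^{\mathrm i\omega(|z|)}z$ is uniformly continuous on $C$, and $\mathbb F=F(T)=\{0\}$. Since $|T^nz|=|z|$, it satisfies \eqref{tan} for $y=0$ with zero error terms.

Start at $x_1=2=r_1$. If $|x_n|=r_n$, then $T^nx_n=e^{\mathrm i\delta_n}x_n$, and so $|x_{n+1}|=r_n\cos(\delta_n/2)=r_{n+1}$. Hence $|x_n|\to1$. Some subsequence converges to a point of the unit circle, so $\{x_n\}$ does not $\triangle$-converge to $0$.
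\end{remark}

The strong convergence results \cite[Theorems 3.4 and 3.5]{KM} now follow quickly.

\begin{theorem}\label{thm:strong}
Under the hypotheses of Theorem \ref{thm:main}, $\{x_n\}$ converges in the metric to a point of $\mathbb F$ exactly when $\liminf_n\dist(x_n,\mathbb F)=0$.
\end{theorem}

\begin{proof}
Convergence to a point of $\mathbb F$ forces $\dist(x_n,\mathbb F)\to0$. For the converse, let $x\in\mathbb F$ be the $\triangle$-limit. For $p\in\mathbb F$ and $l\geq1$, Lemma \ref{lem:main}(i) gives
\[
\lim_nD(x_n,x)\leq\lim_nD(x_n,p)\leq Q_lD(x_l,p).
\]
Take the infimum over $p$ and then the lower limit in $l$. We obtain $\lim_nD(x_n,x)\leq1$, that is, $x_n\to x$.
\end{proof}

\begin{theorem}
Assume the standing hypotheses, and let each $T_i$ be uniformly continuous. Suppose that Condition (I) holds: there are $k>0$ and a nondecreasing $g:[0,\infty)\to[0,\infty)$, vanishing only at $0$, such that
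\[
g(\dist(x,\mathbb F))\leq\max\{d(x,J_kx),d(x,T_1x),\dots,d(x,T_mx)\}\qquad(x\in C).
\]
Then $\{x_n\}$ converges in the metric to a point of $\mathbb F$.
\end{theorem}

\begin{proof}
Uniform continuity and Lemma \ref{lem:main}(iii), with $j=0$ and $j=1$, give $T_ix_n\sim T_i^{n+1}x_n\sim x_n$. By \eqref{prox} and Lemma \ref{lem:main}(ii),
\[
d^2(x_n,J_kx_n)\leq2kf(z_n)+d^2(x_n,z_n)\to0 .
\]
Thus $g(\dist(x_n,\mathbb F))\to0$. It follows that $\dist(x_n,\mathbb F)\to0$, and Theorem \ref{thm:strong} applies.
\end{proof}

\begin{remark}
We record what is borrowed and what is saved.

(i) Telescoping squared distances, as in Lemma \ref{lem:main}(i), is the standard quasi-Fej\'er argument; see \cite[Lemma 3.1]{Pischke} for a recent general form. The last paragraph of the proof of Theorem \ref{thm:main} is the usual uniqueness argument of Opial \cite{Opial}. Comparing the $n$th and $(n+1)$st steps, which underlies the case $j=1$ of Lemma \ref{lem:main}(iii), goes back to Schu \cite{Schu}.

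(ii) Testing an asymptotic center against its own image is Edelstein's idea \cite{Edelstein}. For an exact orbit $\{T^nx\}$, the estimate \eqref{key} is classical; see Bose \cite{Bose} and, for the present class of mappings, \cite[Theorem 3.2]{FKK}, which is the closest argument we know. Our observation is that Lemma \ref{lem:main}(iii) makes the orbit argument work for every subsequence of \eqref{alg}. For averaged iterations, \cite[Theorem 3.3]{FKK} and \cite{KM} instead pass through $d(x_n,Tx_n)\to0$ and a demiclosedness argument. Both steps disappear here, and uniform continuity goes with them.

(iii) The proximal step is treated in \cite{CYWQ,CAC,KM} through the resolvent identity and the nonexpansiveness of $J_k$. Like Ba\v{c}\'ak \cite{Bacak}, we use function values instead. That approach ordinarily ends with the weak lower semicontinuity of convex functions. Here a second use of \eqref{prox} replaces this theorem, and it also shows that the center lies in $C$.

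(iv) The five auxiliary lemmas imported in \cite{KM} give way to Lemmas \ref{lem:min} and \ref{lem:L}. The proof of Theorem \ref{thm:main} uses nothing about the space beyond completeness and \eqref{cat}, and it relies on no cited result.
\end{remark}

\noindent\textbf{Open Question:} For the PPA alone, $\sum_nk_n=\infty$ suffices for $\triangle$-convergence \cite{Bacak}. Can this condition replace $\inf_nk_n>0$ in Theorem \ref{thm:main}?

\end{document}
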